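\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{\intercal}

\begin{document}

\title{Estimation of the Kronecker Covariance Model\\ under Arbitrary Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how closely an estimator can match the best Kronecker product approximation, in Kullback--Leibler loss, to an arbitrary $n\times n$ positive definite covariance matrix. Let $m$ be the number of parameters in the Kronecker model. For $T>2m$ independent normal observations, a closed-form correction of the quasi-maximum likelihood estimator has expected excess loss at most $m/(T-2m)$, whatever the true covariance matrix. When $m^3/T\to0$, a refinement attains $(1+o(1))m/(2T)$, which cannot be improved even if the model is known to be true. For factors of bounded size this is of order $\log n/T$, whereas every estimator that is itself a Kronecker product has worst-case excess loss of order at least $n/T$. Without normality, a shrinkage estimator attains the rate $m/T$ at any fixed confidence level, given a known bound on the kurtosis matrix, factors of bounded size, and $T$ above a constant multiple of $m^2$. For normal data we also obtain a Wald test that tolerates an approximation error of order $o(\sqrt n)$.
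\end{abstract}

\textit{Some key words:} Covariance matrix; Kronecker product; Minimax regret; Misspecification; Oracle inequality; Stein's identity

\section{Introduction}

Portfolio choice, generalised least squares and multivariate testing all require the inverse of a covariance matrix $\Sigma$. When the dimension $n$ exceeds the sample size $T$, that inverse is usually estimated by imposing a structure that nobody expects to hold exactly. One then wants to know how much is lost beyond the error of the structure itself.

We consider the Kronecker product model
\begin{equation}\label{model}
\K:=\{\sigma^2\times\Sigma_1\otimes\cdots\otimes\Sigma_v\},
\end{equation}
where $n=n_1\times\cdots\times n_v$, $n_j\ge2$, $\sigma^2>0$, and $\Sigma_j$ is an $n_j\times n_j$ positive definite matrix with trace $n_j$. It has
\[
m:=1+\sum_{j=1}^v\Big(\frac{n_j(n_j+1)}2-1\Big)
\]
parameters. If the $n_j$ are bounded and $v\to\infty$, then $m=O(\log n)$.

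Hafner, Linton and Tang (2020) proposed (\ref{model}) for the large dimensional case. Linton and Tang (2022) introduced the quadratic form estimator and proved its relative consistency for bounded $n_j$ when the model is true and $\log^3n/T\to0$. They also reported simulations in which it did well although the model was false. Their theorems do not cover that situation, which is the one to expect when $O(\log n)$ parameters stand in for $n(n+1)/2$.

The correctly specified case is now well understood. McCormack and Hoff (2023) showed that the quadratic form estimator is inefficient and proposed a rescaling. Franks, Oliveira, Ramachandran and Walter (2026) and He and Cheng (2026) proved bounds for the normal maximum likelihood estimator that do not involve condition numbers. The latter obtained a squared Fisher--Rao error of order $v\max_jn_j^2/T$ once $nT$ exceeds a multiple of $v^2\max_jn_j^2$.

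Less is known when $\Sigma\notin\K$. Tsiligkaridis and Hero (2013) gave Frobenius norm oracle inequalities for sums of two-factor products, with remainders that grow with the largest eigenvalue of $\Sigma$. Hoff, McCormack and Zhang (2023) studied the Kullback--Leibler projection of $\Sigma$ on a two-factor model. They proposed shrinking between the Kronecker fit and the sample covariance matrix, and proved consistency in fixed dimension.

In this article $\Sigma$ is any positive definite matrix. The \textit{regret} of an estimator is its expected Kullback--Leibler loss minus the loss of the best element of $\K$. We do not divide the loss by $n$. For independent normal observations we prove the following.
\begin{enumerate}[(a)]
\item A closed-form correction of the quasi-maximum likelihood estimator (QMLE), with no tuning parameter, has regret at most $m/(T-2m)$ whenever $T>2m$.
\item If $m^3/T\to0$, the minimax regret over all $\Sigma$ is $(1+o(1))m/(2T)$, and an explicit estimator attains it. This is also the minimax risk over $\Sigma\in\K$. To first order, misspecification adds nothing to the cost of estimation.
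\item If the $n_j$ are bounded, every estimator with values in $\K$ has worst-case regret at least a constant times $n/T$. This covers the QMLE and the quadratic form estimator. The correction therefore reduces the worst-case regret from order at least $n/T$ to order $\log n/T$.
\item For every $T\ge2$ and every factorization, a variant of the correction has regret $O(m\log(nT)/T)$, provided the eigenvalues of $\Sigma$ lie between two known powers of $n$.
\end{enumerate}
We then replace normality by a known bound on the kurtosis matrix. For bounded $n_j$ and $T$ above a multiple of $\log^2n$, we obtain excess loss of order $\log n/T$ at any fixed confidence level.

Two earlier ideas lie behind these results. First, a misspecified QMLE is governed by a sandwich matrix rather than by a parameter count (Takeuchi, 1976; White, 1982), and leaving the model can repair this. Juditsky, Rigollet and Tsybakov (2008), Gr\"unwald and Kot{\l}owski (2010) and Mourtada and Ga\"iffas (2022) did so in density estimation, by mixing or reweighting the fitted densities. Our estimator has to be a single covariance matrix. Second, the identity of Stein (1981) and Haff (1979) expresses overfitting through derivatives of the fit; see also Efron (2004). Here those derivatives form a matrix, and the likelihood equations fix its trace whether or not the model is true. We subtract that matrix from the fit.

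Section \ref{sec model} defines the best approximation and Section \ref{sec est} the estimators. Section \ref{sec rate} contains the upper and lower bounds, Section \ref{sec test} treats the Wald test, and Section \ref{sec concl} concludes. Proofs are in Appendix \ref{sec app}, and auxiliary lemmas in Appendix \ref{sec aux}.

\subsection{Notation}

For a symmetric $n\times n$ matrix $A$, let $\|A\|$ and $\|A\|_F$ be its spectral and Frobenius norms. Put
\[
\tau(\cdot):=\tr(\cdot)/n,\qquad |A|:=\|A\|_F/\sqrt n .
\]
We write $A\preceq B$ if $B-A$ is positive semidefinite. For complex vectors and matrices, a superscript $*$ denotes the conjugate transpose. A \textit{product vector} is a nonzero vector $u_1\otimes\cdots\otimes u_v$ with $u_j$ of length $n_j$. Let $\bar n:=\max_jn_j$. The letters $c$ and $c_0$ denote absolute positive constants, and $c$ may change from line to line.

\section{The Model and Identification}\label{sec model}

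We observe independent and identically distributed $y_1,\ldots,y_T\in\mathbb{R}^n$ with mean zero and positive definite covariance matrix $\Sigma$. Let $M_T:=T^{-1}\sum_ty_ty_t^\tp$. For normal data an unknown mean costs one observation, through Helmert's transformation.

The loss is the Kullback--Leibler divergence between centred normal laws,
\[
D(\Sigma\|K):=\tfrac12\big[\tr(\Sigma K^{-1})-\log\det(\Sigma K^{-1})-n\big].
\]
We use it for non-normal data as well. The approximation error of the model and the regret of an estimator $\hat\Sigma$ are
\[
\Delta(\Sigma):=\inf_{K\in\K}D(\Sigma\|K),\qquad R(\hat\Sigma,\Sigma):=\E D(\Sigma\|\hat\Sigma)-\Delta(\Sigma).
\]

Let $\cL$ be the $m$-dimensional linear space of matrices
\[
\sum_{j=1}^vI_{n_1}\otimes\cdots\otimes Z_j\otimes\cdots\otimes I_{n_v},\qquad Z_j\text{ symmetric}.
\]
Fix a basis $B_1,\ldots,B_m$ of $\cL$ with $\tau(B_aB_b)=1\{a=b\}$. We have $\K=\{e^Z:Z\in\cL\}$, so $\K$ is closed under inversion and square roots. For each $g\in\K$, the map $Z\mapsto ge^Zg$ is a bijection from $\cL$ to $\K$, as one sees factor by factor. Define
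\[
\ell_S(\Omega):=\tau(S\Omega)-\tau(\log\Omega).
\]
Then $D(\Sigma\|\Omega^{-1})$ equals $\frac n2\ell_\Sigma(\Omega)$ plus a term that does not depend on $\Omega$.

The next lemma rests on the geodesic convexity of the likelihood, which is well known (Wiesel, 2012).

\begin{lemma}\label{lem id}
\begin{enumerate}[(i)]
\item Let $S$ be symmetric with $u^\tp Su>0$ for every product vector $u$. Then $\ell_S$ has a unique minimiser $\Omega(S)$ on $\K$, which is a smooth function of $S$. With $g:=\Omega(S)^{1/2}$, it is characterised by
\begin{equation}\label{foc}
\tau(gSgZ)=\tau(Z)\qquad\text{for all }Z\in\cL .
\end{equation}
The $m\times m$ matrix with entries $\tau(gSgB_aB_b)$ is positive definite.
\item If the data are normal and $T\ge m$, then $M_T$ almost surely satisfies the hypothesis of (i).
\end{enumerate}
\end{lemma}

Thus the best approximating precision matrix $\Omega_*:=\Omega(\Sigma)$ is identified for every $\Sigma$. We call $C_*:=\Omega_*^{1/2}\Sigma\Omega_*^{1/2}$ the \textit{core}, following Hoff, McCormack and Zhang (2023). By (\ref{foc}), $\tr C_*=n$. The model is true exactly when $C_*=I$.

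\section{Estimation}\label{sec est}

The QMLE of the precision matrix is $\tilde\Omega:=\Omega(M_T)$. It is usually computed by the flip-flop iteration (Dutilleul, 1999). Put
\[
g:=\tilde\Omega^{1/2},\qquad W:=gM_Tg,\qquad H_{ab}:=\tau(WB_aB_b).
\]
The \textit{corrected QMLE} is $\hat\Sigma:=\hat\Omega^{-1}$, where
\begin{equation}\label{est}
\hat\Omega:=g(I-\Gamma)g,\qquad \Gamma:=\frac2{nT}\sum_{a,b=1}^m(H^{-1})_{ab}B_aWB_b .
\end{equation}
The matrix $\Gamma$ is positive semidefinite, has rank at most $mT$, and satisfies
\begin{equation}\label{trace}
\tr\Gamma=\frac2T\tr(H^{-1}H)=\frac{2m}T .
\end{equation}
Hence $\hat\Omega$ is positive definite when $T>2m$. For $v=1$ it is the classical unbiased estimator $(T-n-1)M_T^{-1}/T$. For $v\ge2$ it is in general not a Kronecker product.

We shall also use three variants.

\textit{The refined estimator.} Let $N:=T-1$, and compute $g$ and $\Gamma$ from the first $N$ observations, with $N$ in place of $T$. Put $\epsilon:=(m^3/N)^{1/5}$, $\alpha:=(\epsilon m/N)^{1/2}$ and $x:=gy_T$. Define
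\begin{equation}\label{refined}
\hat\Sigma_+^{-1}:=g\Big[I-\Gamma-\alpha\Big(\frac{xx^\tp}{x^\tp x}-\frac In\Big)\Big]g .
\end{equation}

\textit{The paired estimator.} Let $N:=\lfloor T/2\rfloor$, $z_t:=(y_{2t-1}+\mathrm{i}y_{2t})/\sqrt2$ and $M:=N^{-1}\sum_{t=1}^Nz_tz_t^*$. Allow Hermitian factors in $\K$ and $\cL$. Then $\cL$ has real dimension $q:=1+\sum_j(n_j^2-1)\le2m$, and we take an orthonormal basis $B_1,\ldots,B_q$. For a ridge parameter $\nu>0$ put
\begin{equation}\label{paired}
\begin{gathered}
S:=M+\nu I,\qquad g:=\Omega(S)^{1/2},\qquad H_{ab}:=\tau(gSgB_aB_b),\\
\Gamma:=\frac1{nN}\sum_{a,b=1}^q(H^{-1})_{ab}B_a\,gMg\,B_b .
\end{gathered}
\end{equation}
Let $\hat\Sigma_\nu^{-1}$ be the entrywise real part of $g(I-\Gamma)g$.

\textit{The shrinkage estimator.} Return to the real matrices $\tilde\Omega$, $g$ and $H$ of (\ref{est}). Let $b$ be a unit eigenvector of $H$ for its smallest eigenvalue, and let $B:=\sum_ab_aB_a$. For a weight $w>0$ define
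\begin{equation}\label{shrink}
\check\Sigma_w:=\begin{cases}\tilde\Omega^{-1}+wM_T&\text{if }\lambda_{\min}(H)\ge1/2,\\[3pt]
\big[g\big(I+B^2/(32\bar n)\big)g\big]^{-1}&\text{otherwise.}\end{cases}
\end{equation}
If $M_T$ fails the hypothesis of Lemma \ref{lem id}(i), set $\check\Sigma_w:=I$. Up to scale, the first line is a linear shrinkage estimator as in Ledoit and Wolf (2004) and Hoff, McCormack and Zhang (2023). Our weight will be very small, of order $m/(nT)$. The second line handles a flat likelihood. The population counterpart of $H$ is $I_m$ when the model is true, so a flat direction shows how to improve on the model.

\section{The Rate of Convergence}\label{sec rate}

\subsection{Normal Data}

\begin{assumption}\label{as normal}
The $y_t$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.
\end{assumption}

This assumption does not restrict the eigenvalues of $\Sigma$, its cross-sectional dependence, or its distance from $\K$.

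\begin{thm}\label{thm main}
Suppose Assumption \ref{as normal} holds and $T>2m$. Then
\[
\E D(\Sigma\|\hat\Sigma)\le\min_{K\in\K}D(\Sigma\|K)+\frac12\log\frac T{T-2m}.
\]
In particular, $R(\hat\Sigma,\Sigma)\le m/(T-2m)$.
\end{thm}

The approximation error enters with coefficient exactly one. This matters because $\Delta(\Sigma)$ can be of order $n$ or more, and then even a coefficient $1+1/T$ would swamp the remainder. For bounded $n_j$, the regret tends to zero uniformly in $\Sigma$ as soon as $\log n/T\to0$.

The refined estimator halves the bound.

\begin{thm}\label{thm sharp}
There are absolute constants $c_0,c$ such that, under Assumption \ref{as normal} and for $T\ge c_0m^3$,
\[
R(\hat\Sigma_+,\Sigma)\le\frac m{2T}\Big[1+c\Big(\frac{m^3}T\Big)^{1/5}\Big].
\]
\end{thm}

The condition $T>2m$ can be demanding when a factor is large. Pairing the observations removes it, at the price of a logarithm.

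\begin{thm}\label{thm two}
Suppose Assumption \ref{as normal} holds, $T\ge2$ and $\nu>0$. Then $\hat\Sigma_\nu$ is well defined and positive definite, and
\[
R(\hat\Sigma_\nu,\Sigma)\le\frac{\nu n}{2\lambda_{\min}(\Sigma)}+\frac{3m}T\Big[1+\log\Big(1+\frac{\tr\Sigma}\nu\Big)\Big].
\]
\end{thm}

If the eigenvalues of $\Sigma$ lie in $[n^{-A},n^A]$ for a known constant $A$, the choice $\nu=n^{-A-1}/T$ gives regret $O(m\log(nT)/T)$. Pairing helps because the complex correction never destroys positive definiteness. This is in the spirit of the minimum principle of Kiselman (1978), and we verify it directly.

\subsection{Lower Bounds}

\begin{thm}\label{thm lower}
Suppose Assumption \ref{as normal} holds and $T\ge1$.
\begin{enumerate}[(i)]
\item Every estimator $\hat K$ with positive definite values satisfies
\[
\sup_{\Sigma\in\K}R(\hat K,\Sigma)\ge\frac m{2T}\exp\Big\{-26\Big(\frac{m^2}{nT}\Big)^{1/3}\Big\}.
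\]
\item Let $r$ be the product of those values that occur exactly once among $n_1,\ldots,n_v$, with $r=1$ if there are none. Every estimator $\hat K$ with values in $\K$ satisfies
\[
\sup_{\Sigma\succ0}R(\hat K,\Sigma)\ge\frac n{200\,rT}.
\]
\end{enumerate}
\end{thm}

We always have $r\le\bar n!$. If $v\ge2$ and all factors are $2\times2$, then $r=1$ and $m=2\log_2n+1$. When $r=1$, the matrices used to prove (ii) come from a model with a single pervasive factor.

Theorems \ref{thm sharp} and \ref{thm lower}(i) together determine the minimax regret.

\begin{corollary}\label{cor}
Under Assumption \ref{as normal}, along any sequence of factorizations and sample sizes with $m^3/T\to0$,
\[
\inf_{\hat K}\sup_{\Sigma\succ0}R(\hat K,\Sigma)=(1+o(1))\frac m{2T}
\qquad\text{and}\qquad
\inf_{\hat K}\sup_{\Sigma\in\K}\E D(\Sigma\|\hat K)=(1+o(1))\frac m{2T}.
\]
The infima are over all positive definite estimators, and $\hat\Sigma_+$ attains both asymptotically.
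\end{corollary}

For bounded $n_j$, the condition is $\log^3n/T\to0$, the same rate condition as in the consistency theorem of Linton and Tang (2022).

\subsection{Non-normal Data}

\begin{assumption}\label{as kurt}
The $y_t$ are independent and identically distributed with mean zero and positive definite covariance matrix $\Sigma$. For some $\kappa\ge1$ and every symmetric matrix $A$,
\[
\var(y_t^\tp Ay_t)\le2\kappa\tr(A\Sigma A\Sigma).
\]
\end{assumption}

Equivalently, $\var(y_t\otimes y_t)$ is at most $\kappa$ times its value under normality, in the positive semidefinite order. Linton and Tang (2022) make this comparison entry by entry and also assume moments of all orders. Assumption \ref{as kurt} holds with $\kappa=\max\{1,(\mu_4-1)/2\}$ if $y_t$ is a linear transformation of independent standardised variables with fourth moments at most $\mu_4$. A random scale common to all coordinates, on the other hand, makes $\kappa$ grow with $n$. An unknown mean is removed by passing to $(y_{2t}-y_{2t-1})/\sqrt2$, which preserves the assumption.

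\begin{thm}\label{thm kurt}
There is an absolute constant $c_0$ with the following property. Suppose Assumption \ref{as kurt} holds, $0<\delta<1$, $T\ge c_0\kappa^2\bar n^4m^2/\delta$, and
\[
\frac{500\kappa m}{\delta nT}\le w\le\frac1n .
\]
Then, with probability at least $1-\delta$,
\[
D(\Sigma\|\check\Sigma_w)\le\min_{K\in\K}D(\Sigma\|K)+\frac{nw}2 .
\]
For the smallest permitted $w$, the remainder is $250\kappa m/(\delta T)$.
\end{thm}

The mechanism is a cancellation. When the likelihood is well curved, the excess loss of the QMLE is at most of order $m|C_*|^2/T$, where $|C_*|^2$ lies between $1$ and $n$. Adding $wM_T$ gains an amount of order $nw|C_*|^2$ and costs at most $nw/2$. A weight of order $m/(nT)$ therefore offsets the unknown factor $|C_*|^2$ without estimating it.

\section{Test Statistics}\label{sec test}

Let $y_1,\ldots,y_{T+1}$ be independent $N(\mu,\Sigma)$ vectors with average $\bar y$, and consider $H_0:\mu=\mu_0$. Compute $\hat\Omega$ from $M_T:=T^{-1}\sum_{t=1}^{T+1}(y_t-\bar y)(y_t-\bar y)^\tp$. The Wald statistic is
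\[
\mathcal{W}_{n,T}:=(T+1)(\bar y-\mu_0)^\tp\hat\Omega(\bar y-\mu_0).
\]

\begin{thm}\label{thm wald}
For these normal data, suppose $n\to\infty$, $T\ge4m$ and $\Delta(\Sigma)=o(\sqrt n)$. Then under $H_0$,
\[
\frac{\mathcal{W}_{n,T}-n}{\sqrt{2n}}\xrightarrow{d}N(0,1).
\]
\end{thm}

For bounded $n_j$, a sample size proportional to $\log n$ suffices. The Wald theorem of Linton and Tang (2022) allows non-normal data. It requires a true model, summability conditions on $\Sigma$ and $\Sigma^{-1}$ and, in its leading case, $\sqrt n\log^3n/T\to0$.

\section{Concluding Remarks}\label{sec concl}

For normal data with $m^3/T\to0$, matching the best Kronecker approximation to an arbitrary covariance matrix is, to first order, as easy as estimating a true Kronecker covariance matrix. With bounded factors and large $n$, this is possible only if the estimator leaves the model, and a small closed-form correction is enough.

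Our bounds concern the loss attained. They do not assert that the factors of $\Omega_*$ are estimated at any given rate. We have not shown that the logarithm in Theorem \ref{thm two} is needed, and we have not optimised the sample size conditions in Theorems \ref{thm sharp} and \ref{thm kurt}. Serial dependence and a data-driven choice of $w$ remain to be studied.

\appendix

\section{Appendix}\label{sec app}

\subsection{Proof of Lemma \ref{lem id}}

Every $Z\in\cL$ has an orthonormal eigenbasis of product vectors, and so does every element of $\K$. By compactness, $u^\tp Su\ge\sigma_0>0$ for all unit product vectors $u$. Hence $\ell_S(\Omega)\ge\sigma_0\tau(\Omega)-\tau(\log\Omega)$ on $\K$, and a minimiser exists.

Take $g\in\K$ and $0\ne Z\in\cL$, with eigenvalues $\zeta_i$ and product eigenvectors $u_i$. Then
\[
\ell_S(ge^{tZ}g)=\frac1n\sum_{i=1}^n(gu_i)^\tp S(gu_i)\,e^{t\zeta_i}-t\tau(Z)-\tau(\log g^2).
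\]
Each $gu_i$ is a product vector, so this function of $t$ has a positive second derivative. Its first two derivatives at zero are $\tau(gSgZ)-\tau(Z)$ and $\tau(gSgZ^2)$. This gives uniqueness, the characterisation (\ref{foc}) and positive definiteness. Smoothness follows from the implicit function theorem. With Hermitian factors the same proof applies, the Hessian being the real part of $(\tau(gSgB_aB_b))_{a,b}$.

For (ii), consider the tuples $(u_1,\ldots,u_v,y_1,\ldots,y_T)$ in which the $u_j$ are unit vectors and every $y_t$ is orthogonal to $u_1\otimes\cdots\otimes u_v$. They form a smooth manifold of dimension $\sum_j(n_j-1)+T(n-1)$, which is less than $nT$. Its projection on the sample space is therefore a null set. \qed

\subsection{Proof of Theorems \ref{thm main} and \ref{thm two}}

We first prove a lemma that covers the real and complex cases together. In the real case let $N=T$, $z_t=y_t$, $M=M_T$ and $\beta=2$. In the complex case use the notation of (\ref{paired}) and let $\beta=1$. For $\nu>0$ put
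\[
S:=M+\nu I,\qquad g:=\Omega(S)^{1/2},\qquad H_{ab}:=\tau(gSgB_aB_b).
\]
Let $U_t$ be the matrix whose $a$th column is $B_agz_t$, and put
\[
\Gamma_t:=\frac\beta{nN}U_tH^{-1}U_t^*,\qquad \Gamma:=\frac1N\sum_{t=1}^N\Gamma_t .
\]
In the complex case this is the matrix in (\ref{paired}). In the real case it becomes the matrix in (\ref{est}) at $\nu=0$.

\begin{lemma}\label{lem stein}
Suppose Assumption \ref{as normal} holds and $\nu>0$. Let $\Lambda:=1+\tr(M)/\nu$. Then $H$ is real and positive definite, and
\[
0\preceq\Gamma\preceq\beta(1-\Lambda^{-1})I,\qquad \tr\Gamma\le\frac{\beta\dim\cL}N,\qquad \E\tr\big(\Sigma g(I-\Gamma)g\big)\le n .
\]
\end{lemma}

\begin{proof}
In the complex case, $\mathrm{i}(B_aB_b-B_bB_a)$ belongs to $\cL$ and has trace zero. So (\ref{foc}) gives $H_{ab}=H_{ba}$. Since $H$ is Hermitian, it is real. In both cases $H$ is thus the Hessian at zero of $b\mapsto\ell_S(ge^{\sum_ab_aB_a}g)$, which is positive definite.

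Let $(H_0)_{ab}:=\tau(g^2B_aB_b)$. For a coefficient vector $d$ and $X:=\sum_ad_aB_a$, the inequality $S\preceq\Lambda\nu I$ gives
\[
d^*Hd=\tau(gSgX^*X)\le\Lambda\nu\,d^*H_0d .
\]
Therefore
\[
\frac1{nN}\sum_{t=1}^NU_t^*U_t=H-\nu H_0\preceq(1-\Lambda^{-1})H .
\]
It follows that $0\preceq\Gamma_t\preceq\beta(1-\Lambda^{-1})I$ for each $t$, and that $\sum_t\tr\Gamma_t\le\beta\dim\cL$. This proves the first two bounds.

For the third, we differentiate $\phi_t:=\Omega(S)z_t$ with respect to $z_t$, using the Wirtinger derivative in the complex case. Fix a sample and its matrix $g$. For nearby samples write the minimiser as $ge^{\sum_ab_aB_a}g$. At $b=0$, the derivative of the objective in $b_a$ is $\tau(gSgB_a)-\tau(B_a)$. The derivative of this expression in $z_t$, with $g$ held fixed, is $\frac\beta{nN}z_t^*gB_ag$. By implicit differentiation,
\[
\frac{\partial b}{\partial z_t}=-\frac\beta{nN}H^{-1}U_t^*g,\qquad
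\frac{\partial\phi_t}{\partial z_t}=g^2+gU_t\frac{\partial b}{\partial z_t}=g(I-\Gamma_t)g .
\]
Taking $Z=I$ in (\ref{foc}) gives $\nu\tr\Omega(S)\le\tr(S\Omega(S))=n$. So $\phi_t$ grows at most linearly and the displayed derivative of $\phi_t$ is bounded.

The vector $z_t$ is real normal, or circular complex normal, with $\E z_tz_t^*=\Sigma$. Integration by parts gives Stein's identity
\[
\E z_t^*\phi_t=\E\tr(\Sigma\,\partial\phi_t/\partial z_t).
\]
Averaging over $t$, we obtain $\E\tr(\Sigma g(I-\Gamma)g)=\E\tr(M\Omega(S))\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
In the real case, the matrices $g(I-\Gamma)g$ of Lemma \ref{lem stein} are positive definite because $T>2m$. By Lemma \ref{lem id} they converge almost surely to $\hat\Omega$ as $\nu\to0$. Fatou's lemma gives
\begin{equation}\label{unbiased}
\E\tr(\Sigma\hat\Omega)\le n .
\end{equation}
Put
\[
V:=\tr\big((M_T-\Sigma)\Omega_*\big),\qquad J:=n\big[\ell_{M_T}(\Omega_*)-\ell_{M_T}(\tilde\Omega)\big].
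\]
Then $\E V=0$ and $J\ge0$. Since $\tr(M_T\tilde\Omega)=n$, we have $-\log\det\tilde\Omega=n\ell_\Sigma(\Omega_*)+V-J-n$. Hence, for any symmetric $A\prec I$ and $\Omega:=g(I-A)g$,
\begin{equation}\label{decomp}
2D(\Sigma\|\Omega^{-1})-2\Delta(\Sigma)=\big[\tr(\Sigma\Omega)-n\big]+V-J-\log\det(I-A).
\end{equation}
Take $A=\Gamma$. By (\ref{trace}), $\det(I-\Gamma)\ge1-\tr\Gamma=1-2m/T$. Drop the term $-J$, take expectations and use (\ref{unbiased}). The last assertion follows from $\log(1+u)\le u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm two}]
By Lemma \ref{lem stein} with $\beta=1$, the matrix $\Omega:=g(I-\Gamma)g$ is Hermitian and positive definite. So is its complex conjugate, and $\hat\Sigma_\nu^{-1}$ is their average. As $\Sigma$ is real and $\ell_\Sigma$ is convex, $\ell_\Sigma(\hat\Sigma_\nu^{-1})\le\ell_\Sigma(\Omega)$. Also
\[
n-\log\det g^2=n\ell_S(g^2)\le n\ell_S(\Omega_*),
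\]
and the right side has expectation $n\ell_\Sigma(\Omega_*)+\nu\tr\Omega_*$. Lemma \ref{lem stein} now gives
\[
2R(\hat\Sigma_\nu,\Sigma)\le\nu\tr\Omega_*-\E\log\det(I-\Gamma).
\]
We have $\tr\Omega_*\le n/\lambda_{\min}(\Sigma)$, because $\tr(\Sigma\Omega_*)=n$. For $0\le u\le1-\Lambda^{-1}$, convexity gives
\[
-\log(1-u)\le\frac{u\log\Lambda}{1-\Lambda^{-1}}\le u(1+\log\Lambda).
\]
Thus $-\log\det(I-\Gamma)\le(q/N)(1+\log\Lambda)$. Finally, $q/N\le6m/T$, and $\E\log\Lambda\le\log(1+\tr\Sigma/\nu)$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm sharp}}

The proof of Theorem \ref{thm main} discarded $J$. We show that either $J$ or the extra term in (\ref{refined}) saves nearly $m/N$. Throughout, $\tilde\Omega$, $g$, $\Gamma$, $V$ and $J$ refer to the first $N=T-1$ observations. By taking $c_0$ large we may assume that $\epsilon$ is smaller than any prescribed absolute constant.

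\textit{Step 1: the gain from the last observation.} Put
\[
\eta:=\inf_{h\in\K}|h\Sigma h-I|,\qquad \tilde C:=g\Sigma g .
\]
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $\tilde C$ and $\bar\lambda$ their average. Given the first $N$ observations, $x$ is $N(0,\tilde C)$. Write $1/x^\tp x=\int_0^\infty e^{-tx^\tp x}dt$ and $\varphi(t):=\prod_i(1+2t\lambda_i)^{-1/2}$. Then the conditional expectation is
\begin{align*}
\E_x\frac{x^\tp\tilde Cx}{x^\tp x}-\bar\lambda
&=\int_0^\infty\varphi(t)\sum_i\frac{(\lambda_i-\bar\lambda)\lambda_i}{1+2t\lambda_i}\,dt
=\int_0^\infty\varphi(t)\sum_i\frac{(\lambda_i-\bar\lambda)^2}{(1+2t\lambda_i)(1+2t\bar\lambda)}\,dt\\
&\ge\sum_i(\lambda_i-\bar\lambda)^2\int_0^\infty e^{-5tn\bar\lambda}\,dt
=\frac{\bar\lambda}5\,\big|\tilde C/\bar\lambda-I\big|^2\ge\frac{\bar\lambda\eta^2}5 .
\end{align*}
The second equality uses $\sum_i(\lambda_i-\bar\lambda)=0$. The first inequality uses $1+u\le e^u$ and $\lambda_i\le n\bar\lambda$.

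With $A=0$, the left side of (\ref{decomp}) is nonnegative. Hence $n\bar\lambda-n\ge-V$, and $\E\bar\lambda\ge1$. Moreover $\E\bar\lambda<\infty$, by (\ref{trace}) and (\ref{unbiased}).

Now take $A:=\Gamma+\alpha(xx^\tp/x^\tp x-I/n)$. Then $\tr A=2m/N$ and $\|A\|_F\le2m/N+\alpha\le2\alpha\le1/2$. So $\hat\Sigma_+$ is positive definite, and
\[
-\log\det(I-A)\le\tr A+\|A\|_F^2\le(2+4\epsilon)m/N .
\]
From (\ref{unbiased}) and (\ref{decomp}),
\begin{equation}\label{twogains}
2R(\hat\Sigma_+,\Sigma)\le(2+4\epsilon)\frac mN-\E J-\frac{\alpha\eta^2}5 .
\end{equation}
If $\alpha\eta^2/5\ge m/N$, the right side is at most $(1+4\epsilon)m/N$. In the remaining steps we may therefore assume
\[
m\eta^2<\frac{5m^2}{N\alpha}=5\epsilon^2 .
\]

\textit{Step 2: the core is close to the identity.} Choose $h\in\K$ such that $C_0:=h\Sigma h$ satisfies $\rho:=|C_0-I|\le3\epsilon/\sqrt m$. For $X\in\cL$, Lemma \ref{lem basis} gives
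\[
\tau(C_0X^2)\ge|X|^2-\rho|X^2|\ge(1-3\epsilon)|X|^2 .
\]
Write $\Omega_*=he^Zh$ with $Z\in\cL$. The function $t\mapsto\ell_\Sigma(he^{tZ}h)$ is minimised at $t=1$, so $\tau(C_0Ze^Z)=\tau(Z)$. Hence
\[
\tau\big(C_0Z(e^Z-I)\big)=\tau\big((I-C_0)Z\big)\le\rho|Z|.
\]
Lemma \ref{lem local} gives $|Z|\le4\rho$ and $\|Z\|\le1$. Since $C_*$ has the same eigenvalues as $e^{Z/2}C_0e^{Z/2}$,
\begin{equation}\label{near}
|C_*-I|\le e\rho+|e^Z-I|\le11\rho\le33\epsilon/\sqrt m .
\end{equation}
In particular, $|C_*|^2\le2$, and $\tau(C_*X^2)\le(1+33\epsilon)|X|^2$ for all $X\in\cL$.

\textit{Step 3: a lower bound for $\E J$.} Let $S_*$ and $s$ be as in Lemma \ref{lem score}, computed from $N$ observations. Put $F:=C_*-I$, so that $\tau(F)=0$. By Lemma \ref{lem basis} and (\ref{abab}),
\[
\sum_a\tau(C_*B_aC_*B_a)=m+\sum_a\tau(FB_aFB_a)\ge m(1-|F|^2).
\]
Lemma \ref{lem score} and (\ref{near}) then give
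\begin{equation}\label{score}
(1-c\epsilon)\frac{2m}{nN}\le\E|s|^2\le\frac{4m}{nN}.
\end{equation}

Let $G_{ab}:=\tau((S_*-C_*)E_{ab})$, where $E_{ab}:=(B_aB_b+B_bB_a)/2$. We have
\[
E_{ab}^2\preceq\tfrac12\big(B_aB_b^2B_a+B_bB_a^2B_b\big),
\]
so $\sum_{a,b}E_{ab}^2\preceq m^2I$. Using (\ref{abab}) again,
\[
\E\|G\|_F^2=\frac2{nN}\sum_{a,b}\tau(C_*E_{ab}C_*E_{ab})\le\frac{4m^2}{nN}.
\]
Since $m^2/N\le\epsilon^5$, Markov's inequality shows that the event
\[
\mathcal E:=\{\sqrt m\,|s|\le\epsilon,\ \|G\|_F\le\epsilon\}
\]
has probability at least $1-8\epsilon^3$.

On $\mathcal E$ we have $\|s\|\le\epsilon$ and $\tau(S_*s^2)\le(1+34\epsilon)|s|^2$. Comparing $\tilde\Omega$ with $\Omega_*^{1/2}e^{-s}\Omega_*^{1/2}\in\K$, we get on $\mathcal E$
\[
\frac Jn\ge\ell_{S_*}(I)-\ell_{S_*}(e^{-s})=|s|^2-\tau\big(S_*(e^{-s}-I+s)\big)
\ge|s|^2-\frac{e^\epsilon}2\tau(S_*s^2)\ge\frac{1-c\epsilon}2|s|^2 .
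\]
Each coordinate of $s$ is a centred quadratic form in normal variables, so its kurtosis is at most $15$. Minkowski's inequality gives $\E|s|^4\le15(\E|s|^2)^2$. By the Cauchy--Schwarz inequality,
\[
\E\big[|s|^21_{\mathcal E^c}\big]\le(120\epsilon^3)^{1/2}\,\E|s|^2 .
\]
As $J\ge0$ everywhere, (\ref{score}) yields $\E J\ge(1-c\epsilon)m/N$.

In both cases (\ref{twogains}) gives $2R(\hat\Sigma_+,\Sigma)\le(1+c\epsilon)m/N$. Since $T/N\le1+\epsilon$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm lower}}

For (i), put $\rho:=(m^2/(nT))^{1/3}$ and $h:=\rho\sqrt n/m$. Let $\theta_1,\ldots,\theta_m$ be independent, with density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2=\pi^2T\rho$. Take
\[
\Sigma=e^Z,\qquad Z:=n^{-1/2}\sum_a\theta_aB_a .
\]
By Lemma \ref{lem basis}, $\|Z\|\le\rho$.

The Bayes estimator under the loss $D$ is the posterior mean $\bar\Sigma$. The eigenvalues of both $\Sigma$ and $\bar\Sigma$ lie in $[e^{-\rho},e^\rho]$. The loss is the Bregman divergence of $-\frac12\log\det$, so
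\[
D(\Sigma\|\bar\Sigma)\ge\tfrac14e^{-2\rho}\|\Sigma-\bar\Sigma\|_F^2\ge\tfrac14e^{-4\rho}\|Z-\log\bar\Sigma\|_F^2\ge\tfrac14e^{-4\rho}\sum_a(\hat\theta_a-\theta_a)^2,
\]
where $\hat\theta_a:=n^{-1/2}\tr(B_a\log\bar\Sigma)$. The middle step holds because a scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

The Fisher information for $\theta_a$ in one observation is
\[
\frac12\Big\|\Sigma^{-1/2}\frac{\partial\Sigma}{\partial\theta_a}\Sigma^{-1/2}\Big\|_F^2
=\frac1{2n}\Big\|\int_{-1/2}^{1/2}e^{uZ}B_ae^{-uZ}du\Big\|_F^2\le\frac{e^{2\rho}}2 .
\]
The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least the reciprocal of the sum of the expected sample information and the prior information. Apply it to each $\theta_a$, conditionally on the others. The Bayes risk is then at least
\[
\frac{me^{-4\rho}}{4(Te^{2\rho}/2+\pi^2T\rho)}\ge\frac m{2T}e^{-(6+2\pi^2)\rho}\ge\frac m{2T}e^{-26\rho}.
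\]

For (ii), group the factors by size. For a size $d$ that occurs $k\ge2$ times, let $f_d:=d^{-1/2}\sum_{i=1}^de_i^{\otimes k}$, where the $e_i$ are the coordinate vectors of $\mathbb{R}^d$. Let $Q$ be the orthogonal projection that acts as $f_df_d^\tp$ on each such group and as the identity on the remaining factors. Its rank is $r$, and $\tr(QZ)/r=\tau(Z)$ for every $Z\in\cL$.

Put $\Sigma_\theta:=I+\theta(n/r)Q$ and $\gamma(u):=u-1-\log u$. For $Z\in\cL$, Jensen's inequality gives $\tau(\Sigma_\theta e^Z)\ge(1+\theta)e^{\tau(Z)}$, with equality when $Z$ is a multiple of $I$. Hence
\[
D(\Sigma_\theta\|e^{-Z})-\Delta(\Sigma_\theta)\ge\frac n2\gamma\big((1+\theta)e^{\tau(Z)}\big).
\]
Take $\theta_0:=1$ and $\theta_1:=1+(rT)^{-1/2}$. For $a,b,\omega>0$,
\[
\gamma(a\omega)+\gamma(b\omega)\ge\log\frac{(a+b)^2}{4ab}\ge\Big(\frac{b-a}{a+b}\Big)^2 .
\]
So the two excess losses of any element of $\K$ are nonnegative and sum to at least $n/(50rT)$.

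The divergence between the two sample laws is
\[
TD(\Sigma_{\theta_1}\|\Sigma_{\theta_0})\le Tr\gamma(\theta_1)/2\le1/4 .
\]
By Pinsker's inequality their total variation distance is below $1/2$. Integrating against the minimum of the two densities gives
\[
R(\hat K,\Sigma_{\theta_0})+R(\hat K,\Sigma_{\theta_1})\ge\frac n{100\,rT},
\]
which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm kurt}}

Put $\epsilon_0:=1/(768\bar n)$, so that $\epsilon_0\le1/1536$. Apply Lemma \ref{lem vc} with $\delta/2$, and apply Markov's inequality to Lemma \ref{lem score}. If $c_0$ is large enough, then with probability at least $1-\delta$ both
\begin{equation}\label{uniform}
\tau(M_TA)\ge(1-\epsilon_0)\tau(\Sigma A)\quad\text{for all }A\in\mathcal A
\end{equation}
and
\begin{equation}\label{markov}
|s|^2\le\frac{4\kappa m}{\delta nT}|C_*|^2
\end{equation}
hold. The rest of the argument is deterministic on this event.

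Since $\tr C_*=n$, we have $|C_*|^2\le n$. For large $c_0$, (\ref{markov}) therefore gives $|s|\le\epsilon_0$ and $4\sqrt m\,|s|\le1$. The projection on any product vector is a limit of elements of $\K\subset\mathcal A$. So (\ref{uniform}) implies the hypothesis of Lemma \ref{lem id}(i), and $\tilde\Omega$ exists.

Put $\tilde C:=g\Sigma g$. Taking $A=gX^2g$ and $A=\tilde\Omega\Sigma\tilde\Omega$ in (\ref{uniform}) gives
\begin{equation}\label{transfer}
\tau(\tilde CX^2)\le\frac{\tau(WX^2)}{1-\epsilon_0}\quad(X\in\cL),\qquad
\tau(\tilde CW)\ge(1-\epsilon_0)|\tilde C|^2 .
\end{equation}

\textit{Case 1: $\lambda_{\min}(H)<1/2$.} With $X=I$, (\ref{transfer}) gives $\tau(\tilde C)\le1+2\epsilon_0$. Hence
\[
\ell_\Sigma(\tilde\Omega)\le\ell_{M_T}(\tilde\Omega)+2\epsilon_0\le\ell_{M_T}(\Omega_*)+2\epsilon_0
=\ell_\Sigma(\Omega_*)+\tau(s)+2\epsilon_0\le\ell_\Sigma(\Omega_*)+3\epsilon_0 .
\]
With $X=B$, it gives $\tau(\tilde CB^2)\le3/4$. Let $\gamma_0:=1/(32\bar n)$. By $\log(1+u)\ge u-u^2/2$ and Lemma \ref{lem basis},
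\[
\ell_\Sigma(\check\Sigma_w^{-1})-\ell_\Sigma(\tilde\Omega)
=\gamma_0\tau(\tilde CB^2)-\tau\big(\log(I+\gamma_0B^2)\big)\le-\frac{\gamma_0}4+4\bar n\gamma_0^2=-3\epsilon_0 .
\]
In this case $D(\Sigma\|\check\Sigma_w)\le\Delta(\Sigma)$.

\textit{Case 2: $\lambda_{\min}(H)\ge1/2$.} Write $\Omega_*=ge^Zg$ with $Z\in\cL$. Polar decomposition in each factor gives $e^{Z/2}g=U\Omega_*^{1/2}$, where $U$ is a Kronecker product of orthogonal matrices. Conjugation by $U$ preserves $\cL$, and $e^{Z/2}We^{Z/2}=US_*U^\tp$. Using $\tau(WZ)=\tau(Z)$, we obtain
\[
\tau\big(WZ(e^Z-I)\big)=\tau\big((S_*-I)U^\tp ZU\big)\le|s||Z| .
\]
Lemma \ref{lem local} gives $\|Z\|\le1$ and $\tau(WZ^2)\le8|s|^2$.

Optimality of $\Omega_*$ gives $\tau(\tilde CZe^Z)=\tau(Z)$. Also $1-e^u+ue^u\le u^2$ for $|u|\le1$, and $|C_*|=|e^{Z/2}\tilde Ce^{Z/2}|\le e|\tilde C|$. Together with (\ref{markov}) and (\ref{transfer}), these facts give
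\begin{equation}\label{excess}
\ell_\Sigma(\tilde\Omega)-\ell_\Sigma(\Omega_*)=\tau\big(\tilde C(I-e^Z+Ze^Z)\big)\le\frac{8|s|^2}{1-\epsilon_0}\le\frac{237\kappa m}{\delta nT}|\tilde C|^2 .
\end{equation}

Next, $\check\Sigma_w^{-1}=g(I+wW)^{-1}g$. As $\tr W=n$ and $w\le1/n$, we have $0\preceq wW\preceq I$, and hence $(I+wW)^{-1}\preceq I-wW/2$. Therefore
\[
\ell_\Sigma(\check\Sigma_w^{-1})-\ell_\Sigma(\tilde\Omega)\le-\frac w2\tau(\tilde CW)+w\tau(W)\le-\frac{249\kappa m}{\delta nT}|\tilde C|^2+w .
\]
Add this to (\ref{excess}) and multiply by $n/2$. \qed

\subsection{Proof of Theorem \ref{thm wald}}

The matrix $M_T$ has the same law as under Assumption \ref{as normal} and is independent of $\bar y$. Under $H_0$ we therefore have $\mathcal W_{n,T}=\xi^\tp F\xi$, where $F:=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ and $\xi$ is $N(0,I)$, independent of $F$. Given $F$, the difference $\mathcal W_{n,T}-\xi^\tp\xi$ has mean $\tr F-n$ and variance $2\|F-I\|_F^2$. It suffices to show that $\|F-I\|_F$ and $\tr F-n$ are $o_p(\sqrt n)$.

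For $u>0$ we have $\gamma(u):=u-1-\log u\ge(\sqrt u-1)^2$, so $|u-1|\le2\sqrt{\gamma(u)}+\gamma(u)$. Apply this to the eigenvalues of $F$. With $d:=2D(\Sigma\|\hat\Sigma)$, it gives $\|F-I\|_F\le2\sqrt d+d$. Theorem \ref{thm main} gives $\E d\le2\Delta(\Sigma)+\log2$, so $\|F-I\|_F=o_p(\sqrt n)$.

The same inequality gives $\|C_*-I\|_F=o(\sqrt n)$, whence $\tr C_*^2=O(n)$. Since $T\ge4m\ge4\log_2n\to\infty$, we obtain $\E V^2=2\tr(C_*^2)/T=o(n)$. By (\ref{decomp}),
\[
\tr F-n\ge-2\Delta(\Sigma)-V-\log2 .
\]
So the negative part of $\tr F-n$ has expectation $o(\sqrt n)$. By (\ref{unbiased}), the expectation of its positive part is no larger. \qed

\section{Auxiliary Lemmas}\label{sec aux}

For symmetric matrices $A$ and $B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{abab}
-\tau(A^2B^2)\le\tau(ABAB)\le\tau(A^2B^2).
\end{equation}

\begin{lemma}\label{lem basis}
We have $\sum_{a=1}^mB_a^2=mI$. Every $Z\in\cL$ satisfies $\|Z\|\le\sqrt m\,|Z|$ and $\tau(Z^4)\le8\bar n|Z|^4$.
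\end{lemma}

\begin{proof}
The sum $\sum_aB_a^2$ does not depend on the orthonormal basis. It therefore commutes with every Kronecker product of orthogonal matrices. These span all $n\times n$ matrices, so the sum is a multiple of $I$, and its trace is $mn$. For $Z=\sum_ab_aB_a$ and a unit vector $u$, we get $\|Zu\|_2^2\le|Z|^2\sum_a\|B_au\|_2^2=m|Z|^2$.

A uniformly chosen eigenvalue of $Z$ has the law of $\tau(Z)+\sum_j\zeta_j$. Here the $\zeta_j$ are independent and centred, and $\zeta_j$ is uniform on a list of $n_j$ numbers. Thus $\E\zeta_j^4\le n_j(\E\zeta_j^2)^2$. With $\omega^2:=\sum_j\E\zeta_j^2$, it follows that $\E(\sum_j\zeta_j)^4\le\max(3,\bar n)\,\omega^4\le2\bar n\omega^4$. Minkowski's inequality and $|Z|^2=\tau(Z)^2+\omega^2$ give the last claim.
\end{proof}

The next lemma is a localisation argument of the kind used by Bach (2010).

\begin{lemma}\label{lem local}
Let $A\succeq0$ and $Z\in\cL$ satisfy $\tau(AZ^2)\ge|Z|^2/2$ and $\tau(AZ(e^Z-I))\le\rho|Z|$, where $0\le4\rho\sqrt m\le1$. Then $|Z|\le4\rho$, $\|Z\|\le1$ and $\tau(AZ^2)\le8\rho^2$.
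\end{lemma}

\begin{proof}
For real $u$ we have $u(e^u-1)\ge u^2/(1+|u|)$. With Lemma \ref{lem basis} this gives
\[
\frac{|Z|^2}2\le\tau(AZ^2)\le(1+\sqrt m\,|Z|)\rho|Z|\le\rho|Z|+\frac{|Z|^2}4 .
\]
The three claims follow in turn.
\end{proof}

\begin{lemma}\label{lem score}
Let $S_*:=\Omega_*^{1/2}M_T\Omega_*^{1/2}$, and let $s:=\sum_a\tau((S_*-I)B_a)B_a$ be the orthogonal projection of $S_*-I$ on $\cL$. Under Assumption \ref{as kurt},
\[
\E|s|^2\le\frac{2\kappa}{nT}\sum_a\tau(C_*B_aC_*B_a)\le\frac{2\kappa m}{nT}|C_*|^2 .
\]
For normal data the first inequality is an equality with $\kappa=1$.
\end{lemma}

\begin{proof}
By (\ref{foc}), $\tau((S_*-I)B_a)$ has mean zero. Its variance is
\[
\frac1{n^2T}\var\big(y_1^\tp\Omega_*^{1/2}B_a\Omega_*^{1/2}y_1\big).
\]
This gives the first inequality and the statement for normal data. The second inequality follows from (\ref{abab}) and Lemma \ref{lem basis}.
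\end{proof}

The last lemma follows the approach of Koltchinskii and Mendelson (2015) to lower bounds for nonnegative empirical averages.

\begin{lemma}\label{lem vc}
Let $\mathcal A:=\{hX^2h:h\in\K,\ X\in\cL\}\cup\{\Omega\Sigma\Omega:\Omega\in\K\}$. There is an absolute constant $c$ with the following property. Suppose Assumption \ref{as kurt} holds, $0<\epsilon_0,\delta<1$, and $T\ge c\kappa^2\epsilon_0^{-4}(m^2+\log(1/\delta))$. Then (\ref{uniform}) holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We use two standard facts. A class of sets defined by one inequality, polynomial of degree $k$ in $p$ real parameters, has Vapnik--Chervonenkis (VC) dimension at most $cp\log(2k)$ (Goldberg and Jerrum, 1995). Over a class of VC dimension $d$, the empirical and true probabilities differ uniformly by at most $c\sqrt{(d+\log(1/\delta))/T}$, with probability at least $1-\delta$ (Boucheron, Bousquet and Lugosi, 2005).

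Consider the sets $\{y:y^\tp Ay>u\}$. For each of the two families in $\mathcal A$, the defining inequality has degree at most $2v+2$ in at most $3m+1$ parameters. These are the entries of the factors, the coordinates of $X$, and $u$. Since $v\le m$, each VC dimension is at most $cm^2$. Hence, with probability at least $1-\delta$, all these sets have empirical probabilities within $\epsilon_0^2/(3\kappa)$ of the true ones.

Take a nonzero $A\in\mathcal A$, scaled so that $f:=y^\tp Ay$ has mean one. Then $\E f^2\le1+2\kappa\le3\kappa$. Put $L:=3\kappa/(2\epsilon_0)$, and note that $\min(f,L)\ge f-f^2/(4L)$. Integrating the empirical probabilities over $u\in[0,L]$ gives
\[
\tr(M_TA)\ge\E\min(f,L)-\frac{L\epsilon_0^2}{3\kappa}\ge1-\frac{3\kappa}{4L}-\frac{L\epsilon_0^2}{3\kappa}=1-\epsilon_0 .\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
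\small
\item Bach, F. (2010): ``Self-concordant analysis for logistic regression,'' \textit{Electronic Journal of Statistics}, 4, 384--414.
\item Boucheron, S., O. Bousquet, and G. Lugosi (2005): ``Theory of classification: a survey of some recent advances,'' \textit{ESAIM: Probability and Statistics}, 9, 323--375.
\item Dutilleul, P. (1999): ``The MLE algorithm for the matrix normal distribution,'' \textit{Journal of Statistical Computation and Simulation}, 64, 105--123.
\item Efron, B. (2004): ``The estimation of prediction error: covariance penalties and cross-validation,'' \textit{Journal of the American Statistical Association}, 99, 619--632.
\item Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2026): ``Near optimal sample complexity for matrix and tensor normal models via geodesic convexity,'' \textit{Annals of Statistics}, 54, 93--119.
\item Gill, R. D., and B. Y. Levit (1995): ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \textit{Bernoulli}, 1, 59--79.
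\item Goldberg, P. W., and M. R. Jerrum (1995): ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \textit{Machine Learning}, 18, 131--148.
\item Gr\"unwald, P., and W. Kot{\l}owski (2010): ``Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong,'' \textit{IEEE International Symposium on Information Theory}.
\item Haff, L. R. (1979): ``An identity for the Wishart distribution with applications,'' \textit{Journal of Multivariate Analysis}, 9, 531--544.
\item Hafner, C. M., O. B. Linton, and H. Tang (2020): ``Estimation of a multiplicative correlation structure in the large dimensional case,'' \textit{Journal of Econometrics}, 217, 431--470.
\item He, H., and G. Cheng (2026): ``Tensor-normal maximum likelihood estimation at the operator-norm sample threshold,'' arXiv:2608.10488.
\item Hoff, P., A. McCormack, and A. R. Zhang (2023): ``Core shrinkage covariance estimation for matrix-variate data,'' \textit{Journal of the Royal Statistical Society, Series B}, 85, 1659--1679.
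\item Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008): ``Learning by mirror averaging,'' \textit{Annals of Statistics}, 36, 2183--2206.
\item Kiselman, C. O. (1978): ``The partial Legendre transformation for plurisubharmonic functions,'' \textit{Inventiones Mathematicae}, 49, 137--148.
\item Koltchinskii, V., and S. Mendelson (2015): ``Bounding the smallest singular value of a random matrix without concentration,'' \textit{International Mathematics Research Notices}, 12991--13008.
\item Ledoit, O., and M. Wolf (2004): ``A well-conditioned estimator for large-dimensional covariance matrices,'' \textit{Journal of Multivariate Analysis}, 88, 365--411.
\item Linton, O. B., and H. Tang (2022): ``Estimation of the Kronecker covariance model by quadratic form,'' \textit{Econometric Theory}, 38, 1014--1067.
\item McCormack, A., and P. Hoff (2023): ``Information geometry and asymptotics for Kronecker covariances,'' arXiv:2308.02260.
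\item Mourtada, J., and S. Ga\"iffas (2022): ``An improper estimator with optimal excess risk in misspecified density estimation and logistic regression,'' \textit{Journal of Machine Learning Research}, 23(31), 1--49.
\item Stein, C. M. (1981): ``Estimation of the mean of a multivariate normal distribution,'' \textit{Annals of Statistics}, 9, 1135--1151.
\item Takeuchi, K. (1976): ``Distribution of informational statistics and a criterion of model fitting,'' \textit{Suri-Kagaku}, 153, 12--18.
\item Tsiligkaridis, T., and A. O. Hero (2013): ``Covariance estimation in high dimensions via Kronecker product expansions,'' \textit{IEEE Transactions on Signal Processing}, 61, 5347--5360.
\item White, H. (1982): ``Maximum likelihood estimation of misspecified models,'' \textit{Econometrica}, 50, 1--25.
\item Wiesel, A. (2012): ``Geodesic convexity and covariance estimation,'' \textit{IEEE Transactions on Signal Processing}, 60, 6182--6189.
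\end{list}

\end{document}
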